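# One Auxiliary Gaussian Step Is Worth One Heat Bath Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary Gaussian (AG) sampler for Ising and Potts models updates all spins at once. We ask whether it can converge at a rate of different order from the heat bath, which updates one spin at a time. We show that it cannot, at any temperature, if the coupling matrix has bounded operator norm. A two-sided operator inequality compares one AG iteration with one heat bath sweep. It controls the spectral gap and the Monte Carlo variance of every observable, and it identifies the cost of shifting the diagonal of the coupling matrix. We also compare the samplers in relative entropy, and show for models with bounded local fields that their uniform mixing times agree up to a logarithm. Two consequences do not involve the auxiliary variable. For models of bounded norm, a modified log-Sobolev inequality for the heat bath implies block factorization of entropy. For ferromagnets of bounded weighted degree, one Swendsen–Wang step is worth a constant fraction of a full sweep.

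**Keywords:** Ising models, Potts models, Gibbs sampling, comparison of Markov chains, entropy factorization

## 1 Introduction

The Potts model with $q\ge2$ colors is the probability mass function on $[q]^n$ given by
$$
\pi(x)\propto\exp\Big(\frac\beta2\sum_{i,j=1}^nA_{ij}1\{x_i=x_j\}+\sum_{i=1}^nh_i(x_i)\Big). \tag{1}
$$
Here $\beta>0$, the matrix $A$ is symmetric with zero diagonal and entries of either sign, and the fields $h_i:[q]\to\mathbb R$ are arbitrary. The case $q=2$ is the Ising model.

The classical sampler for (1) is the heat bath, or Glauber dynamics. Martens and Sutskever (2010) proposed another. One shifts the diagonal to obtain a positive semidefinite matrix $B=\beta(A+\lambda I)$, introduces a Gaussian variable $Z$ given which the spins are independent, and alternates between the two conditional laws. Margossian, Zhong and Mukherjee (2021) developed this AG sampler for Potts models and low-rank couplings. They proved $O(\log n)$ mixing when the largest absolute column sum $\|B\|_1$ is below $4/q$. They proved the same for the cold Curie–Weiss model when a color permutation is added. In their Curie–Weiss experiments, the AG sampler slows down at the same temperatures as single-site samplers.

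This suggests a question that does not depend on solving any particular model. *Is there a model, a temperature or an observable for which one AG iteration achieves much more, or much less, than one sweep of the heat bath?* We show that there is none as long as the operator norm $\|B\|$ stays bounded.

One direction is known. Passing from the Gaussian variable to single-site updates is the method of Bauerschmidt and Bodineau (2019). It also underlies the localization results of Chen and Eldan (2022), Bauerschmidt and Dagallier (2024), and Chen, Chen, Yin and Zhang (2025). These works control the Gaussian step by convexity, or by covariance bounds valid under all external fields. We need the converse, from information about the single measure $\pi$.

The closest result we know is due to Lee (2024). He showed that resampling $k$ random sites is of order $k$ times faster than resampling one. This holds in variance, and in entropy if approximate tensorization is assumed. A Gaussian observation can be simulated by revealing a random set of spins, so his theorem yields a converse whose constant is exponential in $\|B\|$. For continuous targets, Chen, Chewi, Salim and Wibisono (2022) transfer functional inequalities from the Langevin diffusion to the proximal sampler.

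Our first contribution is an operator inequality between the two samplers (Theorem 1). It applies to each observable separately. Its constant $\kappa$ is independent of $q$ and, for a given diagonal, linear in $\|B\|$. The resulting comparison of relaxation times is exact for independent Ising spins, and asymptotically exact for the critical Curie–Weiss model.

Our second contribution concerns entropy and mixing times (Theorems 4 and 5). A modified log-Sobolev inequality for the heat bath is enough for the AG sampler to contract entropy. It then implies approximate tensorization, and even the block factorization of Caputo and Parisi (2021). For general Markov chains, such entropy constants are not comparable (Caputo, Chen, Gu and Polyanskiy, 2024). The general upgrade of Salez, Tikhomirov and Youssef (2023) loses at least a factor $\log n$ here. Blanca et al. (2022a) obtain block factorization from bounded degree, bounded marginals and spectral independence under all pinnings. We use none of these hypotheses.

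Finally, we compare the Swendsen–Wang algorithm with a full heat bath sweep (Theorem 6). Ullrich (2013) compared it with a single update on graphs of bounded degree. Our bound gains a factor $n$, and depends on the graph only through its largest weighted degree.

## 2 The Two Samplers

### 2.1 Block Gibbs with an auxiliary Gaussian

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$. Fix $\lambda>0$ with $\lambda\ge-\lambda_{\min}$, and write
$$
B=\beta(A+\lambda I)=W'W,\qquad b=\beta\lambda .
$$
The matrix $W\in\mathbb R^{k\times n}$ has columns $w_i$ with $|w_i|^2=b\le\|B\|$. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean structure on vectors and matrices.

Let $Y(x)\in\mathbb R^{n\times q}$ have $i$th row $e_{x_i}'$. Draw $X\sim\pi$ and set $Z=WY(X)+G$, where $G\in\mathbb R^{k\times q}$ is an independent standard Gaussian. We write $p$ for the density of $Z$. The joint density is proportional to
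$$
\exp\Big(-\tfrac12|z|^2+\langle z,WY(x)\rangle+\sum_ih_i(x_i)\Big),
$$
so the spins are independent given $Z$. The transition operator of the AG sampler is
$$
P=KK^*,\qquad KF=\mathbb E[F(Z)\mid X],\qquad K^*f=\mathbb E[f(X)\mid Z].
$$
The spin update uses only $W'Z$, so $P$ depends on $W$ only through $B$. Our results therefore cover both the regular sampler of Margossian et al. and their low-rank sampler when no nonzero eigenvalue is discarded.

### 2.2 The heat bath

Let $x^{i\to a}$ be $x$ with its $i$th spin set to $a$. Define
$$
Lf=\sum_{i=1}^n\big(f-\mathbb E[f\mid X_{-i}]\big),\qquad\text{so that}\qquad \langle f,Lf\rangle_\pi=\sum_{i=1}^n\mathbb E\operatorname{Var}(f\mid X_{-i}).
$$
One random-site update has kernel $I-L/n$. We use the continuous-time chain $e^{-tL}$, for which one unit of time is one sweep.

Let $\tau_{\rm HB}$ and $\tau_{\rm AG}$ be the inverses of the smallest nonzero eigenvalues of $L$ and $I-P$. Testing on a function of one spin gives $\tau_{\rm HB}\ge1$. For a centered observable $f$, the asymptotic variances of its time averages are
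$$
v_{\rm HB}(f)=2\langle f,L^{-1}f\rangle_\pi,\qquad v_{\rm AG}(f)=2\langle f,(I-P)^{-1}f\rangle_\pi-\operatorname{Var}f .
$$
The effective sample size per sweep, or per iteration, is $\operatorname{Var}f/v(f)$.

## 3 Theoretical Comparison of the Samplers

The proofs are deferred to Sections 5 and 6 and to the Appendix. For a standard normal variable $\xi$, put
$$
r=\frac{e^{b/4}}{\mathbb E\operatorname{sech}(\sqrt{b/2}\,\xi)},\qquad \kappa=\frac{\|B\|}{b}(r-1),\qquad \rho=\min_{i,x}\pi(x_i\mid x_{-i}).
$$
Since $e^{-u^2/2}\le\operatorname{sech}u\le1$,
$$
1<r\le e^{b/4}\sqrt{1+b/2}\le e^{b/2}. \tag{2}
$$
For large $b$, the quantity $r$ is of order $\sqrt b\,e^{b/4}$. We write $\preceq$ for the order of quadratic forms on $L^2(\pi)$.

**Theorem 1.** *For every model (1), with $\sigma=\max\{1,2\rho r\}$,*
$$
L(\kappa I+L)^{-1}\ \preceq\ I-P\ \preceq\ \sigma^{-1}L .
$$

**Corollary 2.** *For every model (1) and every centered observable $f$,*
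$$
\sigma\tau_{\rm HB}\le\tau_{\rm AG}\le1+\kappa\tau_{\rm HB}, \tag{3}
$$
$$
\sigma v_{\rm HB}(f)-\operatorname{Var}f\le v_{\rm AG}(f)\le\kappa v_{\rm HB}(f)+\operatorname{Var}f, \tag{4}
$$
$$
2\rho\le\frac{\tau_{\rm AG}}{r\,\tau_{\rm HB}}\le1+\frac{\beta\lambda_{\max}}2 . \tag{5}
$$

**Remark (the diagonal shift).** Neither side of (5) depends on $\lambda$, and in zero field $\rho\ge e^{-\beta\|A\|_1}/q$. For fixed $q$ and bounded $\beta\|A\|_1$, the shift therefore costs a factor of exact order $r$ in every zero-field model. This quantifies the advice of Martens and Sutskever, and of Margossian et al., to keep $\lambda$ small.

**Remark (the permutation step).** In zero field, $P$ and $L$ commute with permutations of the colors, so Theorem 1 restricts to permutation-invariant functions. Hence (3) also holds for the AG sampler with a uniform color permutation, if $\tau_{\rm HB}$ is computed over invariant functions.

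When $q=2$, $A=0$ and $h=0$, both bounds in (3) equal $r$, so the dependence on $b$ cannot be improved. The dependence on $\|B\|$ is optimal up to a logarithm.

**Proposition 3.** *Take $q=2$, $h=0$, $A=(\mathbf 1\mathbf 1'-I)/n$ and $\lambda=1/n$, with $n$ odd and $n\ge\beta\ge8$. Then $\kappa\le\|B\|=\beta$, and $\tau_{\rm AG}\ge c\,\tau_{\rm HB}\,\beta/\log\beta$ for a universal $c>0$.*

We turn to entropy. Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and define two discrete gradients that carry no transition rates:
$$
|Df|^2(x)=\sum_i\max_a\big(f(x)-f(x^{i\to a})\big)^2,\qquad |D^+f|^2(x)=\sum_i\max_a\big(f(x)-f(x^{i\to a})\big)_+^2 .
$$
Each constant below is the smallest $C$ for which the inequality holds. The test functions are all $f>0$ on $[q]^n$, or all smooth $F$ on $\mathbb R^{k\times q}$ bounded away from $0$ and $\infty$.

| Constant | Inequality | Meaning |
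|---|---|---|
| $C_D$ | $\operatorname{Ent}f\le C\,\mathbb E[f\lvert D^+\log f\rvert^2]$ | inequality of Bobkov–Götze (1999) type |
| $C_{\rm HB}$ | $\operatorname{Ent}f\le C\langle f,L\log f\rangle_\pi$ | modified log-Sobolev inequality |
| $C_{\rm AT}$ | $\operatorname{Ent}f\le C\sum_i\mathbb E\operatorname{Ent}(f\mid X_{-i})$ | approximate tensorization |
| $C_{\rm BF}$ | $s\operatorname{Ent}f\le C\,\mathbb E\operatorname{Ent}(f\mid S,X_{S^c})$ | block factorization |
| $C_Z$ | $\operatorname{Ent}f\le C\,\mathbb E\operatorname{Ent}(f\mid Z)$ | contraction in the Gaussian step |
| $C_{\rm AG}$ | $\operatorname{Ent}Pf\le(1-1/C)\operatorname{Ent}f$ | contraction in one AG iteration |
| $C_p$ | $\operatorname{Ent}_pF\le\frac C2\mathbb E_p[\lvert\nabla F\rvert^2/F]$ | log-Sobolev inequality for $p$ |

Block factorization is required for every random set $S\subseteq[n]$ independent of $X$, with $s=\min_i\mathbb P(i\in S)$. We also let $\tau_D$ and $\tau_p$ be the best constants in $\operatorname{Var}f\le\tau_D\,\mathbb E|Df|^2$ and $\operatorname{Var}_pF\le\tau_p\,\mathbb E_p|\nabla F|^2$.

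**Theorem 4.** *Let $\Gamma=4\|B\|e^{2b}$. The following hold for every model (1).*

*(a) The entropy constants satisfy*
$$
C_D\le C_{\rm HB}\le C_{\rm AT}\le C_{\rm BF}\le C_Z\le1+\tfrac12\|B\|C_p,
$$
$$
C_{\rm AG}\le C_Z\le(1+\tfrac12\|B\|)C_{\rm AG},\qquad \max\{C_p,C_{\rm AG}\}\le1+\Gamma C_D .
$$

*(b) The variance constants satisfy*
$$
2\tau_D\le\tau_{\rm HB}\le\tau_{\rm AG}\le1+\tfrac12\Gamma\tau_D,\qquad \tau_p\le\tau_{\rm AG}\le1+\tfrac12\|B\|\tau_p .
$$

*(c) For $\epsilon\in(0,1/2)$, the total variation mixing time of the AG sampler satisfies*
$$
(\tau_{\rm HB}-1)\log\frac1{2\epsilon}\le t_{\rm mix}(\epsilon)\le2+(1+\Gamma C_{\rm HB})\log\Big(1+\frac{n\|B\|}{\epsilon^2}\Big).
$$

**Remark.** All seven entropy constants are thus equivalent, up to additive and multiplicative constants depending only on $\|B\|$. Part (b) also closes a gap noted by Eldan, Koehler and Zeitouni (2022). In a spin glass, the forms $\mathbb E|Df|^2$ and $\langle f,Lf\rangle_\pi$ can differ by a factor exponential in $\sqrt n$. Their Poincaré constants nevertheless have the same order.

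For a two-sided comparison of mixing times we use the uniform distance. Let $T_{\rm AG}$ be the first $t$ with $\max_{x,y}|P^t(x,y)/\pi(y)-1|\le1/e$. Define $T_{\rm HB}$ in the same way from $e^{-tL}$.

**Theorem 5.** *There is a constant $C$, depending only on an upper bound for $\|B\|$ and a lower bound for $\rho$, such that*
$$
\frac{T_{\rm HB}}{C\log(n+1)}\le T_{\rm AG}\le C\log(n+1)\,T_{\rm HB}.
$$

The logarithm on the left is needed. For independent uniform spins and $b=n^{-2}$, we have $T_{\rm AG}=1$ for large $n$, while $T_{\rm HB}$ is of order $\log n$.

Lastly, suppose that $A\ne0$ has nonnegative entries and $h=0$. The Swendsen–Wang step $P_{\rm SW}$ keeps each monochromatic pair $\{i,j\}$ with probability $1-e^{-\beta A_{ij}}$, then recolors the resulting clusters independently and uniformly. Define $\tau_{\rm SW}$ and $C_{\rm SW}$ as for the AG sampler.

**Theorem 6.** *With $d=\beta\|A\|_1$, we have $I-P_{\rm SW}\succeq e^{-d}(I-P)$. Moreover,*
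$$
\tau_{\rm SW}\le e^{2d}\,\tau_{\rm HB},\qquad C_{\rm SW}\le8(1+d)^2e^{3d}\,C_{\rm HB}.
$$

There is no reverse inequality. For the critical Curie–Weiss Ising model, Swendsen–Wang mixes in order $n^{1/4}$ steps (Long, Nachmias, Ning and Peres, 2014), while $\tau_{\rm HB}$ is of order $n^{1/2}$.

## 4 Examples

We apply the theorems to models from the experiments of Margossian et al., taking $h=0$.

### 4.1 Potts models on a graph

**Lattice graph.** Let $A$ be one quarter of the adjacency matrix of a square box in $\mathbb Z^2$, and take $\lambda=1$. The critical point is $\beta_c=4\log(1+\sqrt q)$. For $\beta<\beta_c$, strong spatial mixing holds and gives $C_{\rm HB}=O(1)$; see Blanca et al. (2022b) and the references there. By Theorem 4, the AG sampler mixes in $O(\log n)$ iterations throughout this range. The bound of Margossian et al. covers $\beta<2/q$.

At $\beta_c$ with $q=2$, (2) and (3) give
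$$
\tau_{\rm HB}\le\tau_{\rm AG}\le1+6.1\,\tau_{\rm HB}.
$$
So $\tau_{\rm AG}$ is polynomial in $n$, by Lubetzky and Sly (2012), and the AG sampler cannot improve the dynamical critical exponent.

**Curie–Weiss model.** With $\lambda=1/n$, we have $\kappa\le\beta/2+O(1/n)$ for fixed $\beta$ and all $q$. The relaxation time of the AG sampler therefore becomes exponential exactly where that of the heat bath does. For $q\ge3$, this is the spinodal point (Cuff et al., 2012).

At the Ising critical point $q=\beta=2$, the relaxation time $\tau_{\rm HB}$ is of order $\sqrt n$ (Ding, Lubetzky and Peres, 2009). Here (3) gives
$$
0\le\tau_{\rm AG}-\tau_{\rm HB}\le1+O(n^{-1/2}).
$$

### 4.2 Spin glass models

Take $q=2$ and independent $A_{ij}\sim N(0,1/n)$ for $i<j$, with $\lambda=|\lambda_{\min}|$. This is the Sherrington–Kirkpatrick model, with critical point $\beta=2$ in our normalization. Since $\|B\|\to4\beta$ in probability, Theorems 1 and 4 apply with bounded constants at every fixed temperature, including the glass phase.

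Two recent preprints give explicit consequences, each holding with high probability. Wang (2026) proves $C_{\rm HB}=O(1)$ for $\beta<1$, so the AG sampler mixes in $O(\log n)$ iterations there. OpenAI (2026) proves $\tau_{\rm HB}=O(1)$ for $\beta<2$, so $\tau_{\rm AG}$ and $\tau_p$ are bounded in the whole high-temperature phase. The density $p$ ceases to be log-concave much earlier, at $\beta=1/2$.

## 5 Proofs of Theorem 1 and Corollary 2

The main step is to bound the heat bath energy of $KF$ by the conditional variance of $F$. Changing spin $i$ moves the Gaussian only along $w_i$. We solve the resulting one-spin problem, and then sum over these non-orthogonal directions.

### 5.1 Preliminary lemmas

Let $N_a$ be the density of $N(\sqrt b\,e_a,I_q)$. For $a\ne c$, the laws $N_a$ and $N_c$ differ only along $(e_a-e_c)/\sqrt2$, where their means are $\pm\sqrt{b/2}$. Integrating in that coordinate gives
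$$
\int\frac{N_aN_c}{N_a+N_c}=\frac12e^{-b/4}\,\mathbb E\operatorname{sech}(\sqrt{b/2}\,\xi)=\frac1{2r}. \tag{6}
$$

The first lemma is a strong data processing inequality for one spin. That such bounds reduce to two inputs is known in general (Ordentlich and Polyanskiy, 2022). We give a direct proof.

**Lemma 7.** *Let $g$ have mean $f_a$ and finite variance $s_a^2$ under $N_a$, for each $a\in[q]$. For every probability vector $\nu$ on $[q]$,*
$$
\operatorname{Var}_{a\sim\nu}(f_a)\le(r-1)\sum_a\nu_as_a^2 .
$$

*Proof.* Fix $a\ne c$. By (6), $\omega=2rN_aN_c/(N_a+N_c)$ is a probability density. The integrals $\int\omega^2/N_a$ and $\int\omega^2/N_c$ are equal by symmetry, and their sum is $2r\int\omega=2r$. Hence $\omega/N_a$ has variance $r-1$ under $N_a$. By Cauchy–Schwarz,
$$
\Big|\int g\,\omega-f_a\Big|\le\sqrt{r-1}\,s_a ,
$$
and the same holds for $c$.

The intervals $[f_a-\sqrt{r-1}\,s_a,\ f_a+\sqrt{r-1}\,s_a]$ thus intersect pairwise. They therefore have a common point $t$, and
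$$
\operatorname{Var}_\nu(f_a)\le\sum_a\nu_a(f_a-t)^2\le(r-1)\sum_a\nu_as_a^2.\qquad\blacksquare
$$

Let $\Pi_i$ be the orthogonal projection $z\mapsto b^{-1}w_iw_i'z$ on $\mathbb R^{k\times q}$. The second lemma is the standard variance form of the Gaussian Brascamp–Lieb inequality; compare Carlen, Lieb and Loss (2004).

**Lemma 8.** *If $H(G)$ is square integrable, then*
$$
\sum_i\operatorname{Var}\big(\mathbb E[H(G)\mid\Pi_iG]\big)\le\frac{\|B\|}b\operatorname{Var}H(G).
$$

*Proof.* We have $\sum_i\Pi_i\preceq(\|B\|/b)I$, because $\|WW'\|=\|B\|$. Identify the Hermite component of degree $m\ge1$ with the symmetric $m$-tensors. On this component, conditional expectation given $\Pi_iG$ acts as the projection $\Pi_i^{\otimes m}$. Since $\Pi_i^{\otimes m}\preceq\Pi_i\otimes I^{\otimes(m-1)}$, the sum over $i$ has norm at most $\|B\|/b$. Summing over the orthogonal components proves the lemma. $\blacksquare$

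### 5.2 Proof of Theorem 1

**The lower bound on $I-P$.** Let $F\in L^2(p)$ and $f=KF$. Put $U_i=Z'w_i/\sqrt b\in\mathbb R^q$, which carries the same information as $\Pi_iZ$.

Given $X=x$, the variables $U_i$ and $(I-\Pi_i)Z$ are independent, and the law of the second does not depend on $x_i$. Therefore
$$
F_i(x_{-i},u)=\mathbb E[F(Z)\mid X=x,\ U_i=u]
$$
does not depend on $x_i$. The conditional law of $U_i$ is $N_{x_i}$, translated by a vector that depends only on $x_{-i}$. Under this law, $F_i(x_{-i},\cdot)$ has mean $f(x)$. Denote its variance by $V_i(x)$.

Lemma 8, applied to $H(G)=F(WY(x)+G)$, gives
$$
\sum_iV_i(x)\le\frac{\|B\|}b\operatorname{Var}(F\mid X=x). \tag{7}
$$
Lemma 7, with $\nu=\pi(\cdot\mid x_{-i})$, gives $\mathbb E\operatorname{Var}(f\mid X_{-i})\le(r-1)\mathbb EV_i(X)$. Summing over $i$,
$$
\langle KF,LKF\rangle_\pi\le\kappa\,\mathbb E\operatorname{Var}(F\mid X)=\kappa\big(\|F\|_{L^2(p)}^2-\|KF\|_{L^2(\pi)}^2\big).
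$$

This says that $R=(I+L/\kappa)^{1/2}K$ has norm at most one. Hence $RR^*\preceq I$, or equivalently $P\preceq(I+L/\kappa)^{-1}$. Subtracting from $I$ gives the claim.

**The upper bound on $I-P$.** The spins are independent given $Z$, so the Efron–Stein inequality gives
$$
\langle f,(I-P)f\rangle_\pi=\mathbb E\operatorname{Var}(f\mid Z)\le\sum_i\mathbb E\operatorname{Var}(f\mid Z,X_{-i}).
$$
Dropping $Z$ from the conditioning gives $I-P\preceq L$.

For the remaining bound, fix $i$ and $x_{-i}$, and write $\nu_a=\pi(a\mid x_{-i})$ and $f_a=f(x^{i\to a})$. The posterior law of $X_i$ depends on $Z$ only through $U_i$. Averaging its variance over $Z$ and using (6),
$$
\mathbb E\big[\operatorname{Var}(f\mid Z,X_{-i})\,\big|\,x_{-i}\big]=\sum_{a<c}\nu_a\nu_c(f_a-f_c)^2\int\frac{N_aN_c}{\sum_\ell\nu_\ell N_\ell}\le\frac{\operatorname{Var}(f\mid x_{-i})}{2\rho r}.
$$
Hence $I-P\preceq L/(2\rho r)$. $\blacksquare$

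### 5.3 Proof of Corollary 2

On centered functions, the operators in Theorem 1 are positive definite. Inversion reverses their order:
$$
\sigma L^{-1}\preceq(I-P)^{-1}\preceq I+\kappa L^{-1}.
$$
This gives (3), (4) and the lower bound in (5). By (2), $r-1\le rb/2$, so
$$
1+\kappa=r+\beta\lambda_{\max}\frac{r-1}b\le r\Big(1+\frac{\beta\lambda_{\max}}2\Big).
$$
The upper bound in (5) follows from (3) and $\tau_{\rm HB}\ge1$. $\blacksquare$

## 6 Proofs of Theorems 4, 5 and 6

### 6.1 Preliminary lemmas

The new ingredient for entropy is the following pointwise estimate. It says that Gaussian averaging controls all downward jumps of $\log f$ at once, with no loss in the dimension.

**Lemma 9.** *Let $F$ be bounded away from $0$ and $\infty$, and let $f=KF$. For every $x$,*
$$
f(x)\,|D^+\log f|^2(x)\le\Gamma\operatorname{Ent}(F\mid X=x).
$$

*Proof.* By homogeneity, assume $f(x)=1$. Let $\nu$ have density $F(WY(x)+\cdot)$ with respect to the standard Gaussian law. Its relative entropy is $E=\operatorname{Ent}(F\mid X=x)$. The Gaussian transport inequality of Talagrand (1996) provides a coupling with $G$ standard Gaussian, $G+\Delta\sim\nu$ and $\mathbb E|\Delta|^2\le2E$.

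Choose any colors $a_1,\dots,a_n$, and set
$$
u_i=w_i(e_{a_i}-e_{x_i})',\qquad \ell_i(z)=\exp\big(\langle u_i,z\rangle-\tfrac12|u_i|^2\big).
$$
Then $\mathbb E\ell_i(G)=1$ and $\mathbb E\ell_i(G)^2=e^{|u_i|^2}\le e^{2b}$. A Gaussian change of mean, followed by Jensen's inequality with weight $\ell_i(G)$, gives
$$
f(x^{i\to a_i})=\mathbb E\,\ell_i(G+\Delta)=\mathbb E\big[\ell_i(G)e^{\langle u_i,\Delta\rangle}\big]\ge\exp\mathbb E\big[\ell_i(G)\langle u_i,\Delta\rangle\big].
$$
By Cauchy–Schwarz,
$$
\big(-\log f(x^{i\to a_i})\big)_+^2\le e^{2b}\,\mathbb E\langle u_i,\Delta\rangle^2 .
$$
Now $\langle u_i,\Delta\rangle$ is a difference of two entries in row $i$ of $W'\Delta$. Thus
$$
\sum_i\langle u_i,\Delta\rangle^2\le2|W'\Delta|^2\le2\|B\|\,|\Delta|^2 .
$$
Summing over $i$ and maximizing over the colors proves the lemma. $\blacksquare$

The next two lemmas are the known half of the argument. Lemma 10 is the gradient estimate in the two-scale method of Bauerschmidt and Bodineau (2019), written in entropy form.

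**Lemma 10.** *If $f>0$ and $F=K^*f$, then for every $z$,*
$$
\frac{|\nabla F(z)|^2}{F(z)}\le\|B\|\operatorname{Ent}(f\mid Z=z),\qquad |\nabla F(z)|^2\le\tfrac12\|B\|\operatorname{Var}(f\mid Z=z).
$$

*Proof.* Let $\nu=\pi(\cdot\mid z)$ and $\nu^f=f\nu/F(z)$. Differentiation gives
$$
\nabla F=W\operatorname{Cov}_\nu(f,Y)=F\,W\big(\mathbb E_{\nu^f}Y-\mathbb E_\nu Y\big).
$$
Row $i$ of the last difference is the difference of marginals $\nu^f_i-\nu_i$. By Pinsker's inequality,
$$
|\nu_i^f-\nu_i|^2\le2\|\nu_i^f-\nu_i\|_{\rm TV}^2\le\mathrm{KL}(\nu_i^f\,|\,\nu_i).
$$
Since $\nu$ is a product measure, these divergences sum to at most $\mathrm{KL}(\nu^f\,|\,\nu)=\operatorname{Ent}_\nu f/F(z)$. This proves the first bound.

The covariance operator of $Y$ under $\nu$ is block diagonal. Each block has norm at most $1/2$, since $\operatorname{Var}(v_{X_i})\le\frac14(\max v-\min v)^2\le\frac12|v|^2$ for $v\in\mathbb R^q$. Cauchy–Schwarz gives the second bound. $\blacksquare$

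**Lemma 11.** *Let $S\subseteq[n]$ be independent of $(X,Z)$, and let $s=\min_i\mathbb P(i\in S)$. Then*
$$
s\,\mathbb E\operatorname{Ent}(f\mid Z)\le\mathbb E\operatorname{Ent}(f\mid S,X_{S^c}).
$$
*The same holds with $\operatorname{Var}$ in place of $\operatorname{Ent}$.*

*Proof.* Shearer's inequality states that $s\operatorname{Ent}f\le\mathbb E\operatorname{Ent}(f\mid S,X_{S^c})$ under any product measure (see Caputo and Parisi, 2021). Apply it given $Z$. Then drop $Z$ from the conditioning on the right, which can only increase that side by Jensen's inequality. For variance, take $f=1+\varepsilon g$ and let $\varepsilon\to0$. $\blacksquare$

### 6.2 Proof of Theorem 4

**Part (a).** We have
$$
\langle f,L\log f\rangle_\pi=\sum_i\mathbb E\sum_a\pi(a\mid X_{-i})\big(f(X)-f(X^{i\to a})\big)_+\log\frac{f(X)}{f(X^{i\to a})}.
$$
Since $1-e^{-u}\le u$, this is at most $\mathbb E[f|D^+\log f|^2]$. Hence $C_D\le C_{\rm HB}$.

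Jensen's inequality gives $\operatorname{Ent}f\le\operatorname{Cov}(f,\log f)$ under each single-site conditional law, so $C_{\rm HB}\le C_{\rm AT}$. Taking $S$ to be a uniform singleton gives $C_{\rm AT}\le C_{\rm BF}$, and Lemma 11 gives $C_{\rm BF}\le C_Z$.

The remaining bounds use the chain rules
$$
\operatorname{Ent}f=\mathbb E\operatorname{Ent}(f\mid Z)+\operatorname{Ent}_pK^*f,\qquad \operatorname{Ent}_pF=\mathbb E\operatorname{Ent}(F\mid X)+\operatorname{Ent}KF, \tag{8}
$$
and the Gaussian log-Sobolev inequality (Gross, 1975), which gives
$$
\mathbb E\operatorname{Ent}(F\mid X)\le\tfrac12\mathbb E_p\big[|\nabla F|^2/F\big]. \tag{9}
$$
The first identity in (8) and Lemma 10 give $C_Z\le1+\frac12\|B\|C_p$. With $F=K^*f$, the two identities together give
$$
\operatorname{Ent}f-\operatorname{Ent}Pf=\mathbb E\operatorname{Ent}(f\mid Z)+\mathbb E\operatorname{Ent}(F\mid X).
$$
By (9) and Lemma 10, the last term lies between $0$ and $\frac12\|B\|\,\mathbb E\operatorname{Ent}(f\mid Z)$. Thus $C_{\rm AG}\le C_Z\le(1+\frac12\|B\|)C_{\rm AG}$.

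For general $F$, Lemma 9 gives $\operatorname{Ent}KF\le\Gamma C_D\,\mathbb E\operatorname{Ent}(F\mid X)$. By (8),
$$
\operatorname{Ent}_pF\le(1+\Gamma C_D)\,\mathbb E\operatorname{Ent}(F\mid X). \tag{10}
$$
With (9), this proves $C_p\le1+\Gamma C_D$. Applied to $F=K^*f$, it also gives
$$
\operatorname{Ent}Pf\le\Big(1-\frac1{1+\Gamma C_D}\Big)\operatorname{Ent}_pF\le\Big(1-\frac1{1+\Gamma C_D}\Big)\operatorname{Ent}f .
$$

**Part (b).** The bound $\langle f,Lf\rangle_\pi\le\frac12\mathbb E|Df|^2$ gives $2\tau_D\le\tau_{\rm HB}$, and (3) gives $\tau_{\rm HB}\le\tau_{\rm AG}$.

The operators $K$ and $K^*$ have the same norm on centered functions. So $\tau_{\rm AG}$ is the best constant in each of
$$
\operatorname{Var}f\le\tau\,\mathbb E\operatorname{Var}(f\mid Z),\qquad \operatorname{Var}_pF\le\tau\,\mathbb E\operatorname{Var}(F\mid X). \tag{11}
$$
The second inequality and the Gaussian Poincaré inequality give $\tau_p\le\tau_{\rm AG}$. The law of total variance and Lemma 10 prove the first inequality with $\tau=1+\frac12\|B\|\tau_p$.

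Now let $f=KF$ and use the notation of Section 5.2. For $a\ne c$, the ratio $N_a/N_c$ has variance $e^{2b}-1$ under $N_c$. Cauchy–Schwarz gives $(f(x^{i\to a})-f(x))^2\le(e^{2b}-1)V_i(x)$. Since $e^{2b}-1\le2be^{2b}$, (7) yields
$$
|Df|^2(x)\le\tfrac12\Gamma\operatorname{Var}(F\mid X=x).
$$
The law of total variance now proves the second inequality in (11) with $\tau=1+\frac12\Gamma\tau_D$.

**Part (c).** The lower bound follows from (3) and the inequality $t_{\rm mix}(\epsilon)\ge(\tau_{\rm AG}-1)\log(1/2\epsilon)$ for reversible chains (Levin and Peres, 2017, Theorem 12.5).

For the upper bound, data processing and convexity give
$$
\mathrm{KL}(P(x,\cdot)\,|\,\pi)\le\mathrm{KL}\big(N(WY(x),I)\,|\,p\big)\le\max_y\tfrac12|W(Y(x)-Y(y))|^2\le n\|B\|.
$$
After $t$ iterations, the divergence is at most $n\|B\|e^{-(t-1)/C_{\rm AG}}$. Part (a) and Pinsker's inequality finish the proof. $\blacksquare$

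### 6.3 Proof of Theorem 5

Let $\Lambda$ be the best constant in $\operatorname{Ent}g^2\le\Lambda\langle g,Lg\rangle_\pi$. We use three published facts about finite irreducible reversible chains, with $C_0$ a universal constant.

1. We have $2\tau_{\rm HB}\le\Lambda$, $4C_{\rm HB}\le\Lambda$, and
$$
\Lambda/C_0\le T_{\rm HB}\le C_0\Lambda\log\big(2+\log(1/\min_x\pi(x))\big)
$$
(Diaconis and Saloff-Coste, 1996).
2. If all atoms of a probability measure $\nu$ are at least $\rho$, then $\operatorname{Ent}_\nu g^2\le\rho^{-1}\operatorname{Var}_\nu g$ (ibid., Theorem A.1).
3. Suppose that $\|g\|_2^2\log(1/\pi(E))\le M\langle g,Lg\rangle_\pi$ whenever $g\ge0$ is supported in a set $E$ with $0<\pi(E)\le1/2$. Then $\Lambda\le C_0M$ (Hermon and Peres, 2018).

Since $\min_x\pi(x)\ge\rho^n$, by fact 1 it suffices to show that $\Lambda/C\le T_{\rm AG}\le C\Lambda\log(n+1)$.

**Step 1: the lower bound.** Let $g\ge0$ be nonzero with $\|g\|_2=1$, and put $m(Z)=\mathbb E[g^2\mid Z]>0$. Jensen's inequality under the conditional law weighted by $g^2/m$ gives
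$$
\mathbb E[g\mid Z]^2\ge m\exp\big(-\operatorname{Ent}(g^2\mid Z)/m\big).
$$
A second application, with weight $m(Z)$, gives
$$
\langle g,Pg\rangle_\pi\ge\exp\big(-\mathbb E\operatorname{Ent}(g^2\mid Z)\big)\ge\exp\big(-\rho^{-1}\langle g,Lg\rangle_\pi\big).
$$
The last step uses Lemma 11 for a uniform singleton, and then fact 2.

Let $T=T_{\rm AG}\ge1$, and suppose that $g$ is supported in $E$ with $\pi(E)\le1/2$. Since $P\succeq0$, the spectral theorem and Jensen's inequality give
$$
\langle g,Pg\rangle_\pi^T\le\langle g,P^Tg\rangle_\pi\le(1+e^{-1})\|g\|_1^2\le(1+e^{-1})\pi(E)\le\pi(E)^{1/2}.
$$
Fact 3 therefore applies with $M=2T/\rho$, and $\Lambda\le2C_0T_{\rm AG}/\rho$.

**Step 2: the upper bound.** For $s\in[1/2,1]$, let $p_s$ be the density of $Z_s=WY(X)+\sqrt s\,G$. The proofs of Lemma 9 and (10) use no relation between $W$ and $\pi$. Applying them to $W/\sqrt s$ and rescaling, we find that every $p_s$ has log-Sobolev constant at most
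$$
C_1=1+4\|B\|e^{4b}C_D\le C\Lambda .
$$

We now run Gross's argument along the heat flow, using the simultaneous-flow identity of Chen, Chewi, Salim and Wibisono (2022). For $f>0$, let $F_s(z)=\mathbb E[f(X)\mid Z_s=z]$. This function is bounded away from $0$ and $\infty$ and has bounded spatial derivatives. Both $p_s$ and $F_sp_s$ solve the heat equation, so integration by parts gives
$$
\frac d{ds}\mathbb E_{p_s}\Phi(F_s)=-\tfrac12\mathbb E_{p_s}\big[\Phi''(F_s)|\nabla F_s|^2\big]
$$
for smooth $\Phi$. Consequently, for an exponent $\alpha=\alpha(s)>1$,
$$
\frac d{ds}\log\|F_s\|_{L^\alpha(p_s)}=\frac{1}{\mathbb E_{p_s}F_s^\alpha}\Big(\frac{\dot\alpha}{\alpha^2}\operatorname{Ent}_{p_s}F_s^\alpha-\frac{\alpha-1}2\mathbb E_{p_s}\big[F_s^{\alpha-2}|\nabla F_s|^2\big]\Big).
$$
The log-Sobolev inequality makes this nonpositive when $\dot\alpha=(\alpha-1)/C_1$. Conditional expectations contract $L^\alpha$ norms, and $Pf=KF_1$. Integrating over $s\in[1/2,1]$ and iterating, we obtain
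$$
\|P^tf\|_{1+(\alpha-1)e^{t/(2C_1)}}\le\|f\|_\alpha\qquad(\alpha>1).
$$
This extends to $f\ge0$ by continuity.

Take $f=1_{\{x\}}/\pi(x)$, $\ell=1+n\log(1/\rho)$ and $\alpha=1+1/\ell$. Then $\|f\|_\alpha\le e$, so $\|P^tf\|_2\le e$ once $t\ge2C_1\log\ell$. After $\lceil2\tau_{\rm AG}\rceil$ more iterations, $\|P^tf-1\|_2\le1/e$ for every $x$. By reversibility and Cauchy–Schwarz, doubling the time gives uniform distance at most $e^{-2}$. Finally, $\tau_{\rm AG}\le C\Lambda$ by (3), so $T_{\rm AG}\le C\Lambda\log(n+1)$. $\blacksquare$

### 6.4 Proof of Theorem 6

We use isolated vertices, following the idea of Blanca, Caputo, Sinclair and Vigoda (2019). Mark each pair $\{i,j\}$ with probability $1-e^{-\beta A_{ij}}$, independently of everything else. Let $\omega$ be the set of marked monochromatic pairs. Then $P_{\rm SW}f=\mathbb E[\mathbb E[f\mid\omega]\mid X]$.

Let $S$ be the set of sites in no marked pair. It is independent of $(X,Z)$, and $\mathbb P(i\in S)\ge e^{-d}$. Moreover, $\omega$ is a function of the marks and of $X_{S^c}$. By Lemma 11,
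$$
\mathbb E\operatorname{Ent}(f\mid\omega)\ge\mathbb E\operatorname{Ent}(f\mid S,X_{S^c})\ge e^{-d}\,\mathbb E\operatorname{Ent}(f\mid Z).
$$
The same holds for variance, which is the statement $I-P_{\rm SW}\succeq e^{-d}(I-P)$. Since $\operatorname{Ent}f-\operatorname{Ent}P_{\rm SW}f\ge\mathbb E\operatorname{Ent}(f\mid\omega)$, we also have $C_{\rm SW}\le e^dC_Z$.

Now choose $\lambda=\|A\|_1$, so that $b=d$, $\beta\lambda_{\max}\le d$ and $\|B\|\le2d$. By (2) and (5), $\tau_{\rm AG}\le e^d\tau_{\rm HB}$, which gives the bound on $\tau_{\rm SW}$. Linearization gives $C_{\rm HB}\ge\tau_{\rm HB}/2\ge1/2$. Theorem 4 then yields
$$
C_Z\le1+d\,(1+8de^{2d}C_{\rm HB})\le8(1+d)^2e^{2d}C_{\rm HB}.\qquad\blacksquare
$$

## 7 Discussion

For couplings of bounded norm, the AG sampler, the heat bath and the Langevin diffusion for $p$ have the same relaxation time up to constants. Their rates of entropy decay agree in the same sense. For slowly relaxing observables, (4) shows that a large gain in effective sample size per second over the random-site heat bath must come from cheaper iterations, through vectorization or low rank.

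The bound $I-P\preceq L$ used only conditional independence of the spins. By (3), no other auxiliary variable that makes the spins independent can improve on the relaxation time of the AG sampler by more than a factor $1+\kappa$.

Two questions remain open. We have not shown that the total variation mixing times are comparable, since Theorem 4(c) leaves the gap between $\tau_{\rm HB}$ and $C_{\rm HB}\log n$. We also do not know whether the comparison of $C_{\rm AT}$ with $C_{\rm HB}$ holds with a constant polynomial in $\|B\|$.

## Appendix: Proof of Proposition 3

Here $b=\beta/n\le1$, so (2) gives $\kappa\le\beta$. Put $J=\beta/2\ge4$. Let $M$ be the difference between the two color counts, and let $\mu$ be its law. It is symmetric and supported on odd integers, and
$$
\log\frac{\mu(M+2)}{\mu(M)}=\frac{2J(M+1)}n-2\operatorname{artanh}\frac{M+1}{n+1}. \tag{12}
$$
Below, $C$ denotes a universal constant, and sums are over odd $M$.

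**The AG sampler.** Since $\operatorname{artanh}u\ge u$, (12) gives
$$
\mu(M)\le C\mu(1)\exp\Big(\frac{JM^2}{2n}-\frac{M^2}{4n}\Big).
$$
Take $W=\sqrt{\beta/n}\,\mathbf 1'$. Given $X$, the variable $U=(Z_1-Z_2)/\sqrt2$ has law $N(M\sqrt{J/n},1)$. We test with $\operatorname{sgn}M$, which has variance one, and use $\mathbb P(\xi>u)\le e^{-u^2/2}/(1+u)$ for $u\ge0$:
$$
\frac1{\tau_{\rm AG}}\le4\,\mathbb P(\operatorname{sgn}U\ne\operatorname{sgn}M)\le C\mu(1)\sum_{M\ge1}\frac{e^{-M^2/(4n)}}{1+M\sqrt{J/n}}\le C\mu(1)\sqrt{\frac nJ}\,\log J. \tag{13}
$$

**The heat bath.** Its spectral gap equals that of the induced chain for $M$ (Ding, Lubetzky and Peres, 2009). For $M\ge-1$, this chain jumps from $M$ to $M+2$ at rate at least $(n-M)/4$.

Write a function of the magnetization as a constant plus a linear combination of the indicators of $(M,n]$. The triangle inequality in $L^2$, Cauchy–Schwarz and symmetry give
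$$
\tau_{\rm HB}\le8\sum_{M=-1}^{n-2}\frac{\mu((M,n])}{(n-M)\mu(M)}. \tag{14}
$$
Since $\operatorname{artanh}u\le2u$ on $[0,3/4]$, (12) gives
$$
\mu(M)\ge\mu(1)e^{J(M^2-1)/(4n)}\qquad(-1\le M\le n/2+2).
$$
The terms of (14) with $M\le n/2$ therefore sum to at most $C/(\mu(1)\sqrt{nJ})$.

Let $M_0$ be the first odd integer above $n/2$. The same bound gives $\mu(M_0)\ge\mu(1)e^{Jn/20}$. The right side of (12) is concave for $M\ge-1$ and vanishes at $M=-1$, so $\mu$ is unimodal on the positive odd integers. For $M\ge M_0$, either $\mu(M)\ge\mu(M_0)$ or $\mu$ decreases from $M$ onward. In both cases $\mu((M,n])/\mu(M)\le n/\mu(M_0)$.

These terms contribute at most $Cn^2e^{-Jn/20}/\mu(1)\le C/(\mu(1)\sqrt{nJ})$. Hence $\tau_{\rm HB}\le C/(\mu(1)\sqrt{nJ})$. Multiplying by (13) gives $\tau_{\rm HB}/\tau_{\rm AG}\le C(\log J)/J$. $\blacksquare$
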